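\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,enumitem,xcolor}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AAA}{\mathcal A}
\newcommand{\HHH}{\mathcal H}
\newcommand{\MMM}{\mathcal M}
\newcommand{\XXX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\Mist}{\operatorname{Mist}}
\newcommand{\Open}{\texttt{Open}}
\newcommand{\Solve}{\texttt{Solve}}
\newcommand{\Rec}{\texttt{Rec}}
\newcommand{\PRG}{\operatorname{PRG}}
\newcommand{\cmt}[1]{{\footnotesize\textcolor{gray}{\% #1}}}

\title{Efficient Private Online Prediction Requires\\ Quadratically Many Mistakes}
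\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaplan, Mansour, Moran, Nissim and Stemmer showed that an online learner with mistake bound $d$ can be efficiently converted into a differentially private online predictor that makes $\tilde O(d^2/\eps^2)$ mistakes. In this work we prove that this bound is optimal for efficient conversions, in both $d$ and $\eps$, up to logarithmic factors.

We first show, unconditionally, that a black-box conversion making $Q$ queries to the learner can be forced to make $\Omega\big(d^2/(\eps^2\log^2(dQ))\big)$ mistakes. We then remove the black-box restriction. Assuming that learning parity with very low noise is hard, we construct a class that is learnable in polynomial time with $d$ mistakes, but on which \emph{every} polynomial-time private predictor does barely better than a coin toss for $\tilde\Omega(d^2/\eps^2)$ rounds. Both results hold for input sequences that are fixed in advance and for non-adaptive joint differential privacy.
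\end{abstract}

\section{Introduction}

In this work we determine what it costs to make an arbitrary online learner differentially private \citep{DMNS06} while keeping it efficient. As an example, think of a company that runs a spam filter, which learns from the corrections its users make. The company wants a guarantee that one user's mail cannot be inferred from the verdicts given to the other users. It would like to obtain this guarantee from a tool with the following two properties.
\begin{enumerate}
\item[(1)] The tool is \emph{generic}. It applies to any filter that makes few mistakes, and it need not be redesigned when the filter changes.
\item[(2)] The tool is \emph{efficient}. It may run many copies of the filter and retrain them on any data it likes, but it cannot search through exponentially many training sets.
\end{enumerate}

\citet{KMMNS23} formalized the privacy guarantee as \emph{challenge differential privacy} and gave such a tool, called \texttt{POP}. It distributes the users among many copies of the learner and releases a noisy majority vote. If the learner makes at most $d$ mistakes, then \texttt{POP} makes about $d^2/\eps^2$.

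The square appears to be an artifact of this design. \texttt{POP} maintains about $d/\eps^2$ copies, and each of them has to make the same $d$ mistakes on its own. One could hope to do better by letting the copies share examples, or by identifying and discarding influential users. We show that no efficient method, of this or any other kind, avoids the square in general.

\subsection{The Cost of Efficient Private Classification}

An online learner $\AAA$ over a domain $\XXX$ maps a sequence of labeled examples and a new point $x\in\XXX$ to a prediction in $\{0,1\}$. Let $\Mist(\AAA;S)$ be the number of wrong predictions it makes along a sequence $S=((x_t,y_t))_{t=1}^T$. We say that $\AAA$ has \emph{mistake bound $d$} for a class $\HHH$ if $\Mist(\AAA;S)\le d$ whenever $S$ is realizable, that is, labeled by some member of $\HHH$ \citep{L88}.

A predictor is \emph{jointly differentially private} (JDP) if replacing the example of one round hardly changes the distribution of its predictions in the other rounds (Definition~\ref{def:jdp}). Challenge-DP demands this even when the examples are chosen adaptively. Hence lower bounds for JDP also apply to challenge-DP.

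\begin{definition}
An \emph{$(\eps,\delta)$-private $Q$-query transformation} is an oracle algorithm $\MMM$ such that, for every online learner $\AAA$, the predictor $\MMM^{\AAA}$ is $(\eps,\delta)$-JDP and its queries to $\AAA$ contain at most $Q$ points in total. The algorithm knows $\XXX$, $d$ and $T$. Its running time is unrestricted, and its queries may be arbitrary sequences with arbitrary labels.
\end{definition}

\begin{theorem}[\citealp{KMMNS23}]\label{thm:pop}
There is a polynomial-time transformation that turns a learner with mistake bound $d$ into an $(\eps,\delta)$-challenge-DP predictor which, with probability $1-\beta$, makes
$\tilde O\big(\frac{d^2}{\eps^2}\log^2\frac1\delta\log^2\frac T\beta\big)$
mistakes on a realizable sequence of length $T$.
\end{theorem}

Kaplan et al.\ asked for the best mistake bound that private learners can achieve. We study this question for the kind of algorithm that their theorem provides:
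\begin{center}
\emph{Can every efficient online learner be replaced by an efficient private predictor\\ with a less than quadratic loss in the mistake bound?}
\end{center}
Our answer is negative. We bound the advantage that a private predictor can have over random guessing in terms of
\[
\Delta=\frac{\eps\sqrt T+\delta T+1}{d}.
\]
Throughout the paper, $C\ge1$ is a fixed integer, the horizon $T$ is a power of two with $2\le T\le d^C$, and $0<\eps\le1$. The constant $K\ge1$ below depends only on $C$.

\begin{theorem}[Black-box lower bound]\label{thm:bb}
Let $d\ge K$ and $Q\ge1$. There is a finite domain on which the following holds. For every $(\eps,\delta)$-private $Q$-query transformation $\MMM$ there are a class $\HHH$, a deterministic learner $\AAA$ with mistake bound $d$ for $\HHH$, and a realizable sequence $S$ of length $T$, such that
\[
\E\big[\Mist(\MMM^{\AAA};S)\big]\ \ge\ \Big(\frac12-K\log(dQ)\cdot\Delta\Big)T .
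\]
\end{theorem}

Our second result applies to predictors that know the class and may be tailored to it. It relies on the hardness of learning parity with noise (LPN) in dimension $n$ at noise rate $g(n)/n$; see Assumption~\ref{ass:lpn}.

\begin{theorem}[Lower bound for all efficient predictors]\label{thm:lpn}
Assume $\mathrm{LPN}[g]$, where $g(n)=\log^2n$ or $g(n)=n^\gamma$ for a constant $\gamma\in(0,1)$. For every choice of horizons $T=T(d)$ there are classes $\HHH_d$ over $\{0,1\}^{\mathrm{poly}(d)}$ with the following properties for all large $d$.
\begin{enumerate}[itemsep=0pt]
\item $\HHH_d$ has a deterministic $\mathrm{poly}(d)$-time learner with mistake bound $d$.
\item Every $(\eps,\delta)$-JDP predictor $\MMM$ computed by $\mathrm{poly}(d)$-size randomized circuits has, once $d$ is large enough, a realizable sequence $S$ of length $T$ with
\[
\E\big[\Mist(\MMM;S)\big]\ \ge\ \Big(\frac12-K\,g(d)\log d\cdot\Delta\Big)T .
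\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $d^{-O(1)}\le\eps\le1$ and $\delta\le\eps^2/d$. The expected number of mistakes in these theorems is at least $0.49\,T$ for a horizon $T$ of order
\[
\frac{d^2}{\eps^2\log^2(dQ)},\qquad\quad \frac{d^2}{\eps^2\log^6d},\qquad\quad \frac{d^{2-2\gamma}}{\eps^2\log^2d},
\]
respectively for transformations with $Q=2^{o(d)}$ queries, for efficient predictors under $\mathrm{LPN}[\log^2n]$, and for efficient predictors under $\mathrm{LPN}[n^\gamma]$.
\end{corollary}

\begin{proof}
Choose $C$ with $d^2/\eps^2\le d^C$. Let $L$ be $\log(dQ)$ or $g(d)\log d$, as appropriate, and let $T$ be the largest power of two not exceeding $(d/(400KL\eps))^2$. Then $KL\Delta\le\frac1{400}+\frac1{400^2}+o(1)$.
\end{proof}

Thus, for inverse-polynomial $\delta\le\eps^2/d$, \texttt{POP} is optimal up to logarithmic factors. For constant $\eps$ and $\gamma\in(0,1]$, a black-box transformation that guarantees $d^{2-\gamma}$ mistakes needs $2^{\Omega(d^{\gamma/2})}$ queries. Appendix~\ref{app:upper} shows that the advantage $\eps\sqrt T/d$ is also tight for shorter horizons. Appendix~\ref{app:agnostic} shows that the quadratic loss carries over to regret bounds.

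\begin{remark}
The obstacle we identify is computational. The classes $\HHH_d$ have Littlestone dimension at most $2$, so with unlimited time Theorem~\ref{thm:pop} predicts them privately with $\tilde O(1/\eps^2)$ mistakes. We make no claim about the best mistake bound of computationally unbounded predictors as a function of the Littlestone dimension.
\end{remark}

\subsubsection{Construction overview}

The labels in our sequence are independent fair bits. Every example contains a secret key. A small set $X$ of rounds is designated, and later examples carry one encrypted hint for each key in $X$. Usually all the hints equal the label. In a constant fraction of the rounds, which we call \emph{ambiguous}, the hints are instead independent coins with a common random bias.

A predictor that follows the hints becomes correlated with these coins, and thereby reveals whose keys it holds. By a fingerprinting argument, a private predictor has advantage only $O(\eps|X|/\sqrt T)$. A non-private learner, on the other hand, needs a single key from $X$. If $X$ has density about $1/d$, then it typically meets one within its first $d$ mistakes. This gives $|X|\approx T/d$ and advantage $\eps\sqrt T/d$, as desired. Two problems remain.

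The first is that a mistake bound must hold on \emph{every} realizable sequence, including sequences that skip $X$. We compensate the learner on such sequences with a \emph{vault}: any $d$ rounds that avoid $X$ open it, and it contains the labels. While $X$ is unknown, a logarithmic increase in its density makes such sets of rounds hard to find. But the hints reveal $X$, and then anyone can open the vault. We therefore separate the two devices in time. \emph{The vault holds only the labels of the first half of the sequence, and the hints appear only in the second half.} A learner whose mistakes avoid $X$ gets the first half for free, and a learner whose mistakes hit $X$ can read the hints in the second half. The private predictor discovers $X$ only when the contents of the vault are no longer useful.

The second problem is that the learner still errs on one of the two halves, and possibly on the ambiguous rounds. Each of these is a smaller instance of the original task, and we treat it recursively with a new set and a new vault. We choose the parameters so that both the learner's mistakes and the private predictor's advantage form geometric series along the recursion.

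\subsubsection{Comparison with earlier computational separations}

\citet{BZ16} and \citet{BCD24} constructed classes that are efficiently learnable (in the PAC model and online, respectively) but have no efficient private PAC learner. There the private algorithm must publish a hypothesis. When only predictions are released, Theorem~\ref{thm:pop} rules out such a separation, and what is left to determine is the polynomial overhead. In this respect our result is closer to that of \citet{U13}, who showed that efficient private algorithms cannot answer many more than $n^2$ counting queries on $n$ records.

Like \citet{DNRRV09} and \citet{U13}, we use traitor tracing, and like the latter we encrypt a fingerprinting code \citep{BS98,T08,BUV14} under the users' keys. Lemma~\ref{lem:fp} is a variant of the fingerprinting lemmas of \citet{SU15} and \citet{DSSUV15}. Letting each example reveal the labels of its predecessors is in the spirit of the one-way sequences of \citet{B94}, which \citet{B20} applied to private learning. Hiding a secret in a noisy codeword, so that a set of clean positions recovers it, goes back to \citet{NP99} and to the fuzzy vaults of \citet{JS06}. The new ingredients are the use of one hidden set for both the vault and the hints, their separation in time, and the recursion.

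\subsection{Additional Related Work}

\citet{GL21} and \citet{L25} gave private online learners that release an entire hypothesis in each round. Lower bounds for that model, and for private prediction from experts, appear in \citet{CLNSS24}, \citet{S26} and \citet{AFKT23}. These do not apply when only the prediction is released. For private prediction, \citet{CLNSS24} removed the dependence on $T$ for point functions, and \citet{S26} did so under JDP for all Littlestone classes, with a doubly exponential dependence on the dimension. We know of no earlier lower bound for private online prediction that is superlinear in $d$.

\texttt{POP} belongs to the sample-and-aggregate family \citep{NRS07}. \citet{LRSS25} and \citet{SS25} proved query lower bounds for privately evaluating a black-box function once. The latter argument, like ours, uses the difficulty of finding a large subset of the data that avoids a hidden set. In that setting the overhead of sample-and-aggregate is roughly $1/\eps$, whereas here it grows with the complexity of the learner.

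\section{Preliminaries}

\paragraph{Notation.} Logarithms are in base $2$ unless written $\ln$. For an interval $Z$ of reals, $|Z|$ is its length. We write $Y\approx_{(\eps,\delta)}Y'$ if $\Pr[Y\in F]\le e^\eps\Pr[Y'\in F]+\delta$ for all events $F$, and likewise with $Y$ and $Y'$ exchanged.

\paragraph{Privacy.} In round $t$ a predictor receives $x_t$, outputs $\hat y_t\in\{0,1\}$, and then receives $y_t$. It may keep a state between rounds.

\begin{definition}[\citealp{KPRU14}]\label{def:jdp}
A predictor is \emph{$(\eps,\delta)$-JDP} if, for every $s\in[T]$ and every two sequences that differ only in round $s$, its outputs $\hat y$ and $\hat y'$ on these sequences satisfy $(\hat y_t)_{t\ne s}\approx_{(\eps,\delta)}(\hat y'_t)_{t\ne s}$.
\end{definition}

\begin{lemma}\label{lem:dp}
If $Y\approx_{(\eps,\delta)}Y'$ and $F$ is a real function with $|F|\le B$, then
$\E F(Y)\le\E F(Y')+2\eps\,\E|F(Y')|+2\delta B$.
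\end{lemma}

\begin{proof}
Let $F_+$ and $F_-$ be the positive and negative parts of $F$. Integrating tail probabilities over $[0,B]$ gives $\E F_+(Y)\le e^\eps\E F_+(Y')+\delta B$ and $\E F_-(Y)\ge e^{-\eps}\E F_-(Y')-\delta B$. Subtract, and use $1-e^{-\eps}\le e^\eps-1\le2\eps$.
\end{proof}

\paragraph{Learning parity with noise.} Cryptography is used only for Theorem~\ref{thm:lpn}. Two distributions are \emph{indistinguishable} if polynomial-size circuits have negligible advantage in telling them apart.

\begin{assumption}[{$\mathrm{LPN}[g]$}]\label{ass:lpn}
For every polynomially bounded $m=m(n)$, the pair $(A,A\lambda+e)$ is indistinguishable from uniform. Here $A\in\F_2^{m\times n}$ and $\lambda\in\F_2^n$ are uniform, and the entries of $e$ are independent and equal $1$ with probability $g(n)/n$.
\end{assumption}

LPN was introduced to cryptography by \citet{BFKL93}. The assumption becomes stronger as $g$ decreases. The case $g(n)=\log^2n$ can be broken in quasi-polynomial time, but no polynomial-time attack is known, and it has been used for example by \citet{BLVW19}. Any $g(n)=n^\gamma$ with $\gamma<1/2$ already gives a superlinear bound in Corollary~\ref{cor:main}.

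\paragraph{Generators and commitments.} Assumption~\ref{ass:lpn} implies one-way functions, and hence a pseudorandom generator $\PRG$ of any polynomial stretch \citep{HILL99}. It therefore also yields the commitment scheme of \citet{N91}, which uses a public string $\rho\in\{0,1\}^{3d}$ and has two properties. For every $\rho$, commitments to any two messages of equal polynomial length are indistinguishable (\emph{hiding}). For all but a $2^{-d}$ fraction of the strings $\rho$, no commitment can be opened to two different messages (\emph{binding}).

\section{The Hard Sequence}\label{sec:hard}

We first describe the information carried by the examples and show how a non-private learner uses it. Section~\ref{sec:enc} turns this description into a learning problem.

Let $a=1/(4C)$. Fix a rational $\theta\in(0,\frac12]$ with $2^{-a}+\theta^a<1$, and an integer $\Lambda\ge1/(1-2^{-a}-\theta^a)$. We assume that $d$ is large in terms of these constants.

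Draw $z_1,\dots,z_T$ independently and uniformly from $[-1,1]$. The label of round $t$ is $y_t=1$ if $z_t\le0$, and $y_t=0$ otherwise.

\paragraph{Tasks.} A \emph{task} $u$ is a node of a ternary tree. It has a dyadic interval of rounds $J_u\subseteq[T]$ and an interval $Z_u\subseteq[-1,1]$. Round $t$ is \emph{relevant} to $u$ if $t\in J_u$ and $z_t\in Z_u$. The \emph{mass} $m_u=|J_u||Z_u|/2$ is the expected number of relevant rounds, and we write $\mu_u=m_u/T$. Informally, $u$ is the task of correcting a prediction rule that errs only on rounds relevant to $u$.

The root is $([T],[-1,0])$. A task with $m_u\le1$ is a leaf. Otherwise, let $L_u$ and $R_u$ be the first and second halves of $J_u$, let $w_u=2\theta|Z_u|$, and give $u$ the three children
\[
u_{\rm L}=(L_u,Z_u),\qquad u_{\rm R}=(R_u,Z_u),\qquad u_{\rm A}=\big(R_u,(0,w_u)\big).
\]
The last child corresponds to the ambiguous rounds. The three masses are $m_u/2$, $m_u/2$ and $\theta m_u$. By induction $|Z_u|\le1$, so every internal task has $w_u\le1$ and $|J_u|>2$. Every task has mass at least $\theta$. The depth is less than $\log T$, so there are at most $T^2$ tasks. Set
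\begin{equation}\label{eq:n}
n_u=\Big\lceil\frac{d}{4\Lambda}\,\mu_u^a\Big\rceil .
\end{equation}
Since $\mu_u^a\ge\theta^ad^{-1/4}$, we have $\sqrt d\le n_u\le d$.

Call a subtree that contains the root \emph{thin} if it never contains both $u_{\rm L}$ and $u_{\rm R}$. For example, the tasks $u$ with $t\in J_u$ form a thin subtree for each $t$.

\begin{lemma}\label{lem:thin}
If $\mathcal T$ is thin and $b\ge a$, then $\sum_{u\in\mathcal T}\mu_u^b\le\Lambda$.
\end{lemma}

\begin{proof}
The tasks at depth $j$ contribute at most $(2^{-b}+\theta^b)^j\le(2^{-a}+\theta^a)^j$.
\end{proof}

\paragraph{Hidden sets and hints.} For every internal task $u$, draw a set $X_u\subseteq J_u$ by including each round independently with probability $\pi_u$. These probabilities are chosen in Section~\ref{sec:enc}. For now we assume only that
\begin{equation}\label{eq:pi}
\pi_u\le\sigma/n_u\qquad\text{for a parameter }\sigma\ge1 .
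\end{equation}
A round $s$ is a \emph{member} of $u$ if $s\in X_u$ and $s$ is relevant to $u$. Let $I_{u,s}$ be the indicator of this event.

Let $\phi(x)=1-3x^2+2x^3$, and define the continuously differentiable function
\[
p_u(z)=\begin{cases}1&z\le0,\\ \phi(z/w_u)&0<z<w_u,\\ 0&z\ge w_u.\end{cases}
\]
For every internal $u$, every $s\in J_u$ and every $t\in R_u$ with $t>s$, draw a \emph{hint} $b_{u,s,t}\in\{0,1\}$ with mean $p_u(z_t)$ and a uniform \emph{pad} $k_{u,s,t}\in\{0,1\}$. Given $z$, all the sets, hints and pads are independent. Note that $b_{u,s,t}=y_t$ unless $t$ is relevant to $u_{\rm A}$.

\paragraph{Records.} The \emph{record} $B_t$ of round $t$ is a string of fixed length $\mathrm{poly}(T)$ that contains:
\begin{enumerate}[itemsep=0pt]
\item the index $t$ and the earlier labels $y_1,\dots,y_{t-1}$;
\item all pads of the form $k_{u,t,t'}$, whether or not $t$ is a member of $u$;
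\item the triple $(u,\,s,\,b_{u,s,t}\oplus k_{u,s,t})$ for every internal $u$ with $t\in R_u$ and every member $s<t$ of $u$.
\end{enumerate}

Let $\omega=(z,X,b,k)$ denote all of the random choices. We call $\omega$ \emph{good} if every leaf $u$ has fewer than $n_u$ relevant rounds. A given leaf violates this with probability at most $m_u^{n_u}/n_u!\le1/\lceil\sqrt d\rceil!$, so $\omega$ is good except with probability at most $1/(2d)$.

\subsection{Algorithm \texttt{Solve}}

A \emph{vault procedure} for $\omega$ is a map $\Open(u,W)\in\{0,1\}^{L_u}$, defined for internal tasks $u$ and sets $W\subseteq J_u$ of size $n_u$, such that
\[
W\cap X_u=\emptyset\quad\Longrightarrow\quad\Open(u,W)=(y_t)_{t\in L_u}.
\]
Its value on other sets is arbitrary.

Our learner receives records in any order, with omissions and repetitions. Suppose that the index of the current record does not exceed all earlier indices. Then its label is already known: either it is listed in the record of largest index so far, or the same record has been labeled before. The learner answers such rounds correctly and otherwise ignores them. The remaining records have increasing indices, and it passes them to $\Solve(\text{root},0)$, where $0$ is the rule that always predicts $0$ (see Algorithm~\ref{alg:solve}).

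\begin{algorithm}[ht]
\caption{$\Solve(u,f)$}\label{alg:solve}
{\bf Setting:} $u$ is a task and $f$ is a rule that maps the current record to a prediction. The procedure handles all remaining rounds in $J_u$. It reads the label of each round from the next record it receives.
\begin{enumerate}[itemsep=0pt,rightmargin=5pt]
\item\label{st:one} If $u$ is a leaf, predict with $f$ throughout. Otherwise, predict with $f$ until it has erred $n_u$ times, and let $W$ be the set of rounds in which it erred.
\item\label{st:two} On the remaining rounds of $L_u$, if there are any, predict according to $\Open(u,W)$. After the first mistake, pass the rest of $L_u$ to $\Solve(u_{\rm L},f)$.\\
\cmt{A mistake is possible here only if $W$ intersects $X_u$.}
\item When the first remaining round $t\in R_u$ arrives, look in $B_t$ for a member $s$ of $u$ with $s\in W$.
\begin{enumerate}[itemsep=0pt]
\item\label{st:miss} If there is none, pass round $t$ and the rest of $R_u$ to $\Solve(u_{\rm R},f)$.
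\item\label{st:hit} Otherwise take the first such $s$, and pass these rounds to $\Solve(u_{\rm A},f')$, where $f'$ is the rule that maps $B_{t'}$ to $b_{u,s,t'}$.\\
\cmt{The pads needed to evaluate $f'$ are in $B_s$, which has already been seen.}
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:solve}
If $\omega$ is good and $\Open$ is a vault procedure for $\omega$, then the learner makes at most $d/2$ mistakes on every sequence of correctly labeled records.
\end{theorem}

\begin{proof}
In every call $\Solve(u,f)$, the rule $f$ errs only on rounds relevant to $u$. This holds at the root and is inherited by $u_{\rm L}$ and $u_{\rm R}$. It holds for $u_{\rm A}$ by the definition of the hints.

In particular, all rounds of $W$ are relevant to $u$. They also precede the round $t$ of Step~3. Hence Step~\ref{st:miss} is taken only if $W\cap X_u=\emptyset$. In that case Step~\ref{st:two} makes no mistake, and $u_{\rm L}$ is not called. The called tasks therefore form a thin subtree $\mathcal T$, and each is called once.

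Apart from its recursive calls, an internal task makes at most $n_u+1$ mistakes. A leaf makes fewer than $n_u$, because $\omega$ is good. By \eqref{eq:n} and $n_u\ge\sqrt d$ we have $n_u+1\le\frac{d}{2\Lambda}\mu_u^a$. Summing over $\mathcal T$ with Lemma~\ref{lem:thin} gives at most $d/2$.
\end{proof}

\section{Private Prediction on the Hard Sequence}

An \emph{encoding} is a randomized map from $\omega$ to points $x_1,\dots,x_T$, possibly together with an oracle that the predictor may query. The domain also contains a fixed dummy point $\bot$. Given a predictor, let $\hat y$ be its output on $((x_t,y_t))_{t\le T}$. Let $\hat y^{(s)}$ be its output when $(x_s,y_s)$ is replaced by $(\bot,0)$, with the other examples and the oracle unchanged.

We need two things from an encoding. The predictor should learn nothing from future records or from vaults whose hidden set has not yet been used. It should also learn nothing from a record that has been withheld. To state this, call an internal task $u$ \emph{sealed at time $t$} if $t<\min R_u$. Let $\omega_t$ be $\omega$ without the sets $X_u$ of the tasks that are sealed at time $t$. Define
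\[
V_t=\big(B_1,\dots,B_t,\ (X_u)_{u\text{ not sealed at time }t}\big),\qquad
V^{(s)}=\big(z,\ X,\ (B_t)_{t\ne s}\big).
\]
A record $B_{t'}$ depends on $X_u$ only if $t'\in R_u$, so $V_t$ is a function of $\omega_t$. Put $\zeta=1/(dT^3)$.

\begin{definition}\label{def:confined}
An encoding \emph{confines} a predictor if there are $[0,1]$-valued functions $G_t$ and $G_{s,t,t'}$ such that, almost surely and for all $s,t,t'$,
\begin{align}
\big|\,\E[\hat y_t\mid\omega_t]-G_t(V_t)\,\big|&\le\zeta,\label{eq:c1}\\
\big|\,\E[\hat y^{(s)}_t\hat y^{(s)}_{t'}\mid\omega]-G_{s,t,t'}(V^{(s)})\,\big|&\le\zeta.\label{eq:c2}
\end{align}
\end{definition}

\begin{theorem}\label{thm:core}
Suppose that an encoding confines a predictor, and that the predictor is $(\eps,\delta)$-JDP for every value of the oracle. Then its expected number of mistakes, over $\omega$, the encoding and its own coins, is at least $(\frac12-K_0\sigma\Delta)T$. Here $K_0$ depends only on $C$.
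\end{theorem}

The proof measures how strongly the predictions are correlated with individual hints. Define the \emph{score}
\[
\xi_{u,s,t}=-(1-z_t)\,p_u'(z_t)\,\frac{b_{u,s,t}-p_u(z_t)}{p_u(z_t)(1-p_u(z_t))}\qquad\text{if }0<z_t<w_u,
\]
and $\xi_{u,s,t}=0$ otherwise.

\begin{lemma}\label{lem:fp}
The scores satisfy $\E[\xi_{u,s,t}\mid z]=0$, $\E|\xi_{u,s,t}|\le1$ and $\E[\xi_{u,s,t}^2]\le6/w_u$. Moreover, fix $t$ and a set $P$ of pairs $(u,s)$ for which $b_{u,s,t}$ is defined. For every real function $G$ of the hints $(b_{u,s,t})_{(u,s)\in P}$,
\[
\E[G\cdot(2y_t-1)]=\sum_{(u,s)\in P}\E[G\cdot\xi_{u,s,t}].
\]
\end{lemma}

\begin{proof}
The conditional mean is zero by definition. A bit $b$ with mean $p$ has $\E|b-p|=2p(1-p)$, and $z_t$ has density $\frac12$. Hence $\E|\xi_{u,s,t}|\le\int_0^{w_u}|p_u'|=1$. Next, $\phi(x)=(1-x)^2(1+2x)$, $1-\phi(x)=x^2(3-2x)$ and $\phi'(x)=-6x(1-x)$. Therefore
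\[
\E[\xi_{u,s,t}^2]\le\frac12\int_0^{w_u}\frac{(p_u')^2}{p_u(1-p_u)}
=\frac1{2w_u}\int_0^1\frac{36\,dx}{(1+2x)(3-2x)}\le\frac6{w_u}.
\]

For the identity, let $\psi(z)=\E[G\mid z_t=z]$. This is a multilinear polynomial in the means of the hints, so it is continuously differentiable, and it is constant on $[-1,0]$. The partial derivative of $\E G$ with respect to the mean $p\in(0,1)$ of one hint $b$ is $\E[G\,(b-p)]/(p(1-p))$. Since $p_u'$ vanishes outside $(0,w_u)$, the chain rule gives
\[
-(1-z)\psi'(z)=\sum_{(u,s)\in P}\E[G\,\xi_{u,s,t}\mid z_t=z].
\]
All scores vanish for $z_t\le0$. Integration by parts now yields
\[
\sum_{(u,s)\in P}\E[G\,\xi_{u,s,t}]=-\frac12\int_0^1(1-z)\psi'(z)\,dz=\frac12\Big(\psi(0)-\int_0^1\psi\Big)=\E[G\,(2y_t-1)].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
The indicator of $\hat y_t\ne y_t$ equals $y_t-\hat y_t(2y_t-1)$. So the expected number of mistakes is $T/2-\mathrm{Adv}$, where $\mathrm{Adv}=\sum_t\E[\hat y_t(2y_t-1)]$. For an internal task $u$ and $s\in J_u$, let
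\[
\Gamma_{u,s}=\sum_{t\in R_u,\,t>s}\hat y_t\,\xi_{u,s,t},\qquad
\Gamma'_{u,s}=\sum_{t\in R_u,\,t>s}\hat y^{(s)}_t\,\xi_{u,s,t}.
\]

\emph{The advantage is accounted for by the members.} Fix $t$, and condition on all of $\omega$ except for $z_t$ and the hints $b_{\cdot,\cdot,t}$. This does not change the distribution of the excepted variables, and it fixes $I_{u,s}$ for all $s<t$. Now $V_t$ is a function of the hints $b_{u,s,t}$ with $I_{u,s}=1$. Apply Lemma~\ref{lem:fp} and remove the conditioning:
\[
\E[G_t(V_t)(2y_t-1)]=\sum_{u:\,t\in R_u}\ \sum_{s\in J_u,\,s<t}\E[G_t(V_t)\,I_{u,s}\,\xi_{u,s,t}].
\]
The sum has at most $T^3$ terms. A task with $t\in R_u$ is not sealed at time $t$. Thus $2y_t-1$ and each $I_{u,s}\xi_{u,s,t}$ are functions of $\omega_t$, and their expected absolute values are at most $1$. By \eqref{eq:c1}, replacing $G_t(V_t)$ by $\hat y_t$ changes each expectation by at most $\zeta$. Summing over $t$ and using $2\zeta T^4=2T/d$,
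\begin{equation}\label{eq:complete}
\mathrm{Adv}\le\sum_u\sum_{s\in J_u}\E[I_{u,s}\Gamma_{u,s}]+\frac{2T}d .
\end{equation}

\emph{A withheld member has a small score.} Fix $u$ and $s$ with $\Pr[I_{u,s}=1]>0$. Abbreviate $\xi_t=\xi_{u,s,t}$, and write $\E_*$ for expectation given $I_{u,s}=1$. This event is determined by $V^{(s)}$. It is also independent of the scores $\xi_t$ with $t>s$, which are independent of one another.

The hint $b_{u,s,t}$ enters $V^{(s)}$ only through $b_{u,s,t}\oplus k_{u,s,t}$, and the only other occurrence of this pad is in $B_s$. So given $V^{(s)}$, these hints are still independent with means $p_u(z_t)$, and the scores $\xi_t$ are independent with mean zero. By \eqref{eq:c2}, used also with equal indices,
\[
\E_*[\hat y^{(s)}_t\xi_t]\le\zeta\qquad\text{and}\qquad
\E_*[\hat y^{(s)}_t\hat y^{(s)}_{t'}\xi_t\xi_{t'}]\le\zeta\quad(t\ne t').
\]
Since $|R_u|w_u=2\theta m_u$, it follows that
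\[
\E_*[\Gamma'_{u,s}]\le\zeta|R_u|,\qquad
\E_*[(\Gamma'_{u,s})^2]\le\frac{6|R_u|}{w_u}+\zeta|R_u|^2=|R_u|^2\Big(\frac3{\theta m_u}+\zeta\Big).
\]

\emph{By privacy, every member has a small score.} Fix $\omega$ and the outcome of the encoding. The two input sequences are then fixed and differ only in round $s$. Both $\Gamma_{u,s}$ and $\Gamma'_{u,s}$ are the same function of the predictions in rounds other than $s$, and this function is bounded by $\sum_t|\xi_t|$. Apply Lemma~\ref{lem:dp}, take $\E_*$, and use the Cauchy--Schwarz inequality:
\[
\E_*[\Gamma_{u,s}]\le|R_u|\Big(2\eps\sqrt{\frac3{\theta m_u}}+2\delta+3\sqrt\zeta\Big)
\le|R_u|\cdot\frac{K_1\,d\Delta}{T\sqrt{\mu_u}},\qquad K_1=2\sqrt{3/\theta}.
\]
The last step uses $m_u=\mu_uT$, $\mu_u\le1$, $\sqrt\zeta\le1/T$ and $K_1\ge3$.

\emph{There are few members.} By \eqref{eq:n} and \eqref{eq:pi}, the expected number of members of $u$ is $\pi_um_u\le4\Lambda\sigma T\mu_u^{1-a}/d$. Hence
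\[
\sum_u\sum_{s\in J_u}\E[I_{u,s}\Gamma_{u,s}]
\le4\Lambda K_1\sigma\Delta\sum_u|R_u|\,\mu_u^{1/2-a}
=4\Lambda K_1\sigma\Delta\sum_{t=1}^T\ \sum_{u:\,t\in R_u}\mu_u^{1/2-a}.
\]
The inner sum ranges over part of a thin subtree, and $\frac12-a\ge a$. By Lemma~\ref{lem:thin} it is at most $\Lambda$. Together with \eqref{eq:complete} and $1/d\le\sigma\Delta$, this gives $\mathrm{Adv}\le(4\Lambda^2K_1+2)\sigma\Delta T$.
\end{proof}

\begin{remark}\label{rem:fix}
Let $\mathcal E$ be an event, determined by $\omega$ and the encoding, of probability at least $1-1/d$. Its complement contributes at most $T/d$ to the expected number of mistakes. So on some fixed outcome in $\mathcal E$, the predictor makes at least $(\frac12-(K_0+1)\sigma\Delta)T$ mistakes in expectation over its own coins.
\end{remark}

\section{Two Encodings}\label{sec:enc}

It remains to construct encodings that confine the private predictor and allow the non-private learner to run $\Solve$.

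\subsection{Black-Box Transformations}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
Let $\sigma=\ln(2Q/\zeta)$, which is $O(C\log(dQ))$. Let $\pi_u=\min\{1,\sigma/n_u\}$ and $N=\lceil\log(2Q/\zeta)\rceil$. The domain is $\{\bot\}\cup([T]\times\{0,1\}^N)$. Draw independent uniform tags $\tau_t\in\{0,1\}^N$ and put $x_t=(t,\tau_t)$. The class $\HHH$ consists of the function that maps each $x_t$ to $y_t$ and all other points to $0$.

We define the learner $\AAA$ through two procedures.
\begin{itemize}[itemsep=0pt]
\item $\Rec(t,\tau)$ returns $B_t$ if $\tau=\tau_t$, and fails otherwise.
\item $\Open(u,W)$ returns $(y_t)_{t\in L_u}$ if $W\cap X_u=\emptyset$, and the all-zero string otherwise.
\end{itemize}
On $\bot$, and on points where $\Rec$ fails, $\AAA$ predicts $0$ and ignores the round. On the other points it runs the learner of Section~\ref{sec:hard} on the returned records. If $\omega$ is good, then $\AAA$ has mistake bound $d$ for $\HHH$ by Theorem~\ref{thm:solve}.

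Each call to $\Open$ is triggered by a different round, namely the one that completes Step~\ref{st:one}. Hence all the queries of $\MMM$ can be answered with at most $Q$ calls to $\Rec$ and at most $Q$ calls to $\Open$. We show that the encoding, with oracle $\AAA$, confines $\MMM$.

For \eqref{eq:c1}, consider the execution up to the output $\hat y_t$. Compare it with a simulation that uses the same coins, in which $\Rec(t',\cdot)$ fails for all $t'>t$ and $\Open(u,\cdot)$ returns zeros for all $u$ sealed at time $t$. If $u$ is not sealed, then $L_u\subseteq[t-1]$, so its labels are listed in $B_t$. The simulation is therefore determined by $V_t$, the tags $\tau_1,\dots,\tau_t$ and the coins of $\MMM$. Let $G_t(V_t)$ be the probability that it outputs $1$.

Given $\omega_t$, the calls made in the simulation are independent of the later tags and of the sets $X_u$ of sealed tasks. So a call to $\Rec$ is answered incorrectly with probability at most $2^{-N}$, and a call to $\Open$ with probability at most $(1-\pi_u)^{n_u}\le e^{-\sigma}$. If every answer is correct, then the two executions coincide. Thus they differ with probability at most $Q(2^{-N}+e^{-\sigma})\le\zeta$.

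For \eqref{eq:c2}, simulate the execution in which example $s$ is replaced, letting $\Rec(s,\cdot)$ always fail. This simulation is determined by $V^{(s)}$, the tags other than $\tau_s$, and the coins of $\MMM$. It departs from the true execution only if it guesses $\tau_s$. Given $\omega$, this has probability at most $Q2^{-N}\le\zeta$.

The theorem follows from Theorem~\ref{thm:core} and Remark~\ref{rem:fix}, applied to the event that $\omega$ is good.
\end{proof}

\subsection{Arbitrary Efficient Predictors}

We now replace $\Rec$ by commitments and $\Open$ by noisy linear equations, and prove Theorem~\ref{thm:lpn}.

\paragraph{Vaults.} Let $r=\log T+3$. For an internal task $u$, let $A_u$ be a uniform matrix over $\F_2$ with $2n_u$ columns and with $r$ rows for each round of $J_u$. Let $e_u$ be a noise vector, with one independent entry per row that equals $1$ with probability $g(n_u)/n_u$. We take $X_u$ to be the set of rounds that own at least one noisy row. Equivalently, we draw $X_u$ with $\pi_u=1-(1-g(n_u)/n_u)^r$, and the encoding then draws $e_u$ conditioned on $X_u$. Condition \eqref{eq:pi} holds with $\sigma=r\,g(d)$, which is $O(C\,g(d)\log d)$.

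Draw uniform $\lambda_u,\kappa_u\in\F_2^{n_u}$. The \emph{vault} of $u$ is
\[
\Big(A_u,\qquad A_u\tbinom{\lambda_u}{\kappa_u}+e_u,\qquad \PRG(\kappa_u)\oplus(y_t)_{t\in L_u}\Big).
\]
To compute $\Open(u,W)$, treat the rows owned by $W$ as noiseless linear equations. If they have a unique solution, use its second half as the seed and unmask the labels. Otherwise return zeros.

This is a vault procedure provided that, for every $u$, the rows owned by any $n_u$ rounds have rank $2n_u$. A union bound over the sets of rounds and the nonzero kernel vectors shows that this fails for a given $u$ with probability at most $T^{n_u}2^{2n_u}2^{-rn_u}=2^{-n_u}$.

\paragraph{The class.} The \emph{header} $h$ consists of a uniform public string $\rho$, all the vaults, and commitments to $B_1,\dots,B_T$. The point $x_t$ is $(h,t,B_t,o_t)$, where $o_t$ opens the $t$th commitment. A point $(h',t,B,o)$ is \emph{valid} if $o$ opens the $t$th commitment in $h'$ to $B$. The dummy point is a fixed invalid string. Define
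\[
c_{h,y}(x)=\begin{cases}y_t&\text{if $x$ is valid and has header $h$ and index $t$,}\\0&\text{otherwise.}\end{cases}
\]
Let $\mathcal E$ be the event that $\omega$ is good, the rank condition holds, and $\rho$ is binding. It fails with probability at most $\frac1{2d}+T^22^{-\sqrt d}+2^{-d}\le\frac1d$. The class $\HHH_d$ consists of the functions $c_{h,y}$ that arise from outcomes in $\mathcal E$. One positive example reveals $h$, which determines $B_T$ and hence all labels but the last. So the Littlestone dimension of $\HHH_d$ is at most $2$.

\begin{lemma}\label{lem:learn}
$\HHH_d$ has a deterministic polynomial-time learner with mistake bound $d$.
\end{lemma}

\begin{proof}
Predict $0$ until the first mistake, which reveals the header $h$ of the target. From then on, predict $0$ on points that are invalid or have a different header. By binding, each of the other points contains the true record of its index. Give these records to the learner of Section~\ref{sec:hard}, computing $\Open$ from $h$ by Gaussian elimination. By Theorem~\ref{thm:solve} there are at most $1+d/2$ mistakes.
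\end{proof}

\begin{lemma}\label{lem:confine}
For every polynomial-size predictor and all large $d$, this encoding confines the predictor.
\end{lemma}

\begin{proof}
For \eqref{eq:c1}, fix $t$ and $\omega_t$. When it computes $\hat y_t$, the predictor has seen $h$, the records $B_1,\dots,B_t$ with their openings, and $y_1,\dots,y_{t-1}$. We modify this view in three steps.
\begin{enumerate}
\item Replace the commitments to $B_{t+1},\dots,B_T$ by commitments to zeros. None of them is opened in the view, so this is indistinguishable by hiding, even after fixing all other random choices. After this step, the set $X_u$ of a sealed task affects the view only through $e_u$. Since $\omega_t$ does not include $X_u$, the vector $e_u$ has its unconditional product distribution, and it is used only in the vault of $u$.
\item For each sealed $u$, replace the second component of its vault by a uniform vector. Writing $A_u=[A'\mid A'']$, this component is $(A'\lambda_u+e_u)+A''\kappa_u$. Neither $\lambda_u$ nor $e_u$ occurs elsewhere, so this is indistinguishable by $\mathrm{LPN}[g]$ in dimension $n_u$.
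\item For each sealed $u$, replace the third component of its vault by a uniform string. The seed $\kappa_u$ no longer occurs elsewhere, so this is indistinguishable by the security of $\PRG$.
\end{enumerate}
The distribution of the vault of a task that is not sealed depends only on $X_u$ and on labels listed in $B_t$. So the distribution of the final view is determined by $V_t$. Let $G_t(V_t)$ be the probability that the predictor outputs $1$ on it.

There are $\mathrm{poly}(d)$ replacements, each with a security parameter between $\sqrt d$ and $d$. Suppose that \eqref{eq:c1} failed for some $t$ and $\omega_t$, for infinitely many $d$. Then one of the replacements would be detected with advantage $1/\mathrm{poly}(d)$. Hard-wiring the rest of the view, which is a string of polynomial length, would give polynomial-size circuits that break the corresponding primitive.

For \eqref{eq:c2}, fix $s$ and $\omega$. When example $s$ is replaced by $(\bot,0)$, the commitment to $B_s$ is never opened. Replace it by a commitment to zeros. By hiding and the same hard-wiring argument, this changes $\E[\hat y^{(s)}_t\hat y^{(s)}_{t'}\mid\omega]$ by at most $\zeta$ for all large $d$. The distribution of the modified input sequence is determined by $V^{(s)}$, which defines $G_{s,t,t'}$.
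\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
The first item is Lemma~\ref{lem:learn}. For the second, combine Lemma~\ref{lem:confine} with Theorem~\ref{thm:core} and Remark~\ref{rem:fix}. On every outcome in $\mathcal E$, the sequence $((x_t,y_t))_{t\le T}$ is labeled by $c_{h,y}\in\HHH_d$.
\end{proof}

\appendix

\section{A Matching Upper Bound for Short Horizons}\label{app:upper}

Theorem~\ref{thm:pop} says nothing when $T<d^2/\eps^2$. In that range, a simple variant of \texttt{POP} attains the advantage $\eps\sqrt T/d$ of our lower bounds, up to logarithmic factors.

\begin{proposition}
Let $T\ge4d$ and $0<\delta\le1/2$. There is an efficient transformation that turns a deterministic learner with mistake bound $d$ into an $(\eps,\delta)$-JDP predictor whose expected number of mistakes on a realizable sequence is at most
\[
\Big(\frac12-\Omega\Big(\min\Big\{1,\frac{\eps\sqrt T}{d\sqrt{\log(1/\delta)}}\Big\}\Big)\Big)T .
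\]
\end{proposition}

\begin{proof}
Maintain $k=\lfloor T/(4d)\rfloor$ copies of the learner. In round $t$, let $q_t$ be the fraction of copies that predict $1$, and output $1$ with probability $\frac12+\eta(q_t-\frac12)$, where $\eta\le\frac12$. Then give the example to one uniformly random copy.

The chosen copies err at most $kd\le T/4$ times in total. So the fraction of copies that err, summed over the rounds, has expectation at most $T/4$. The expected number of mistakes is therefore at most $T/2-\eta T/4$.

For privacy, fix the choices of copies. One example affects one copy, so it changes the output probability of any other round by at most $\eta/k$. These probabilities lie in $[\frac14,\frac34]$, so each such output is $(4\eta/k,0)$-differentially private. By advanced composition \citep{DRV10} we may take $\eta=\Theta(\min\{1,\eps k/\sqrt{T\log(1/\delta)}\})$.
\end{proof}

\section{Consequences for the Agnostic Case}\label{app:agnostic}

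Consider randomized classifiers $c:\XXX\to[0,1]$ with loss $|c(x)-y|$. The \emph{regret} of a predictor on an arbitrary sequence is its expected number of mistakes minus the loss of the best classifier in the class. We show that efficient privacy can turn a regret of $\sqrt{DT}$ into roughly $\sqrt{(D^2/\eps^2)\,T}$. Thus the cost of privacy need not become a lower-order term when $T$ is much larger than $D$.

\begin{theorem}
Assume $\mathrm{LPN}[\log^2n]$. Let $\eps\ge1/\sqrt T$ and $\delta\le\eps/\sqrt T$, and suppose that $\alpha=12K\eps\sqrt T\log^3d/d$ is at most $1$. Put $D=\alpha^2d\log T$ and
\[
\HHH_d^\alpha=\big\{\tfrac12+\alpha(c-\tfrac12):c\in\HHH_d\big\}.
\]
This class has a polynomial-time learner with regret $O(\sqrt{Dt})$ on every sequence of length $t\le T$. For all large $d$, every polynomial-size $(\eps,\delta)$-JDP predictor has regret $\Omega\big(D\sqrt T/(\eps\log^4d)\big)$ on some sequence of length $T$.
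\end{theorem}

For constant $\eps$ we have $D=\tilde\Theta(T/d)$. So, up to logarithmic factors, $D$ can be anywhere between $1$ and $\sqrt T$.

\begin{proof}
We have $K\log^3d\cdot\Delta\le\alpha/4$. On the sequence from Theorem~\ref{thm:lpn}, the private predictor therefore has loss at least $(\frac12-\frac\alpha4)T$, while some classifier in $\HHH_d^\alpha$ has loss $(\frac12-\frac\alpha2)T$. The regret is at least $\alpha T/4=D\sqrt T/(48K\eps\log^3d\log T)$.

For the upper bound it suffices to obtain regret $O(\sqrt{td\log T})$ for $\HHH_d$. Indeed, shrinking both the prediction probabilities and the classifiers towards $\frac12$ by a factor $\alpha$ multiplies the regret by $\alpha$.

For each header that appears, run a separate copy of $\Solve$ on the valid points with that header whose index exceeds all its earlier indices. Recall that $\Solve$ reads labels from the records, so the labels in the stream are not used. (If a copy cannot proceed because its header is malformed, it predicts $0$.) When the currently largest index is repeated, repeat the prediction. For a smaller index, predict the label listed in the record of largest index. Call these the \emph{base predictions}. An \emph{episode} is the set of rounds with a given header and a given index, during the time that this index is the largest for that header. By Theorem~\ref{thm:solve}, for every $c_{h,y}\in\HHH_d$, the base predictions for header $h$ are the opposite of $c_{h,y}$ throughout at most $d$ episodes, and agree with it elsewhere.

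Name each header and each episode by the round in which it first appears. For $P,F\subseteq[T]$ define an expert as follows. It predicts $0$ on invalid points and on headers outside $P$. On the other points it follows the base prediction, flipped in the episodes of $F$. Consider the prior that includes each round in $P$ and in $F$ independently with probability $1/T$. Every $c\in\HHH_d$ agrees on the whole sequence with an expert of prior weight at least $T^{-(d+1)}(1-1/T)^{2T}\ge T^{-(d+1)}/16$. Exponential weights with the doubling trick \citep{CL06} therefore has regret $O(\sqrt{td\log T})$. The weights factor over the headers and, given whether a header is in $P$, over its episodes. So the predictions can be computed in polynomial time.
\end{proof}

\end{document}
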